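# Average synaptic activity can hide the network topology: a sharp lower bound for the global inverse problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Heterogeneous mean-field equations have been used to reconstruct the in-degree distribution of integrate-and-fire networks with short-term plasticity from their average synaptic field. Simulations suggest that this works whenever the field oscillates and some neurons are locked to it. We prove that no such guarantee holds in general. For every $\epsilon>0$ we find model parameters, with weak leak and fast, strong synapses, and one periodic field with the following property. Every distribution of normalized in-degrees lies within Wasserstein distance $\epsilon$ of a smooth density that generates exactly this field. In each of these networks all neurons are locked, possibly by skipping cycles, and the collective state is locally exponentially stable. At these parameters any reconstruction method has worst-case error at least $1/2-\epsilon$, while a guess that ignores the data achieves $1/2$.

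## Introduction

The collective activity of a network depends on its connections, and is usually easier to measure than they are. This suggests an *inverse problem*: to recover the statistics of the connections from one averaged signal.

Burioni, Casartelli, di Volo, Livi and Vezzani [1] formulated this problem for excitatory leaky integrate-and-fire (LIF) neurons with short-term plasticity. Their heterogeneous mean-field (HMF) equations turn it into a Fredholm equation for the in-degree distribution $P$, with data given by the average synaptic field $Y(t)$. They solved the equation numerically, and reported that inversion succeeds when a locked component is present and fails when the field is constant. The method has since been tested against noise [2], extended to inhibition [3] and heterogeneous currents [4], and applied to imaging data [4,5]; see [6] for a recent review. To our knowledge, this literature contains no uniqueness theorem and no example of a stable oscillating field shared by two distributions.

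Here we show that, in a suitable parameter regime, a stable oscillating field can carry essentially no information about $P$. The construction starts from two known effects. A periodically driven LIF neuron can lock by firing once every $j$ cycles [7], and the output of a depressing synapse saturates at high firing rates [8,9]. The first lets neurons of very different in-degree contribute the same waveform to $Y$. The second makes the sizes of their contributions almost equal.

The main difficulty is stability. With exponential excitatory pulses, the neurons that open a synchronous event tend to escape from it [10]. We overcome this with two small families of neurons that take turns in opening the events. The proof uses three ideas from earlier work: absorption by excitatory pulses [11], maximum-norm estimates for spike times [12], and the separation of cluster means from perturbations inside clusters [13].

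## Results

### The model and the inverse problem

The model of [1] has external current $a>1$, coupling $g$, release fraction $u$, and synaptic times $\tau_{\rm in}$ and $\tau_{\rm r}$. Let $k\in(0,1]$ be the in-degree divided by the network size. We multiply time by $a$ and put
$$\eta=1/a,\qquad \tau=a\tau_{\rm in},\qquad \rho=a\tau_{\rm r},\qquad \kappa=g\tau_{\rm in}k .$$
The HMF equations become
$$\dot v=1-\eta v+\frac{\kappa Y}{\tau},\qquad \dot y=-\frac y\tau+u(1-y-z)S,\qquad \dot z=\frac y\tau-\frac z\rho,\qquad Y=\int y\,dm. \tag{1}$$
Here $S$ is the neuron's spike train. When $v$ reaches $1$ it is reset to $0$, and $y$ jumps by the *release* $r=u(1-y-z)$.

Neurons carry a label $\omega$ with probability distribution $m$, and $P$ is the law of $k(\omega)$. Neurons of equal degree may be in different states, as in a finite network. (Ref. [1] writes one trajectory per degree, and averages over initial conditions when it inverts.)

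Suppose that $Y$ is periodic. A neuron is *locked* if its trajectory is periodic, with period a multiple of that of $Y$. A solution is *stable* if every sufficiently small perturbation, made at a given time without spikes and measured in the supremum norm over neurons, decays exponentially. By this we mean that spike times and releases converge exponentially, uniformly over neurons, to those of a time shift of the solution.

We measure errors by the Wasserstein distance $d(P,P')=\int_0^1|P([0,k])-P'([0,k])|\,dk$. All model parameters are known to the observer.

### Cycle skipping as an exact symmetry

For a $T$-periodic field define
$$W(t)=\frac1\tau\int_0^\infty e^{-\eta s}Y(t-s)\,ds,\qquad c_j=\frac1{1-e^{-\eta jT}}-\frac1\eta .$$

**Lemma 1.** *A neuron reset at time $\theta$ fires next at $\theta+jT$ if and only if $\kappa W(\theta)=c_j$.*

*Proof.* Without threshold, its voltage at $\theta+jT$ is $(1-e^{-\eta jT})(1/\eta+\kappa W(\theta))$. Since $\dot v>0$ whenever $v\le1$, the level $1$ is crossed only once. ∎

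A unit release adds $(\rho e^{-t/\rho}-\tau e^{-t/\tau})/(\rho-\tau)$ to $y+z$. Summing over past spikes, a neuron firing with period $s$ releases at the mean rate $\Lambda(s)$ given by
$$\frac1{\Lambda(s)}=\frac su+\frac{s}{\rho-\tau}\left(\frac{\rho}{e^{s/\rho}-1}-\frac{\tau}{e^{s/\tau}-1}\right). \tag{2}$$
Its limit $\Lambda_0$ as $\tau\to0$ decreases strictly from $\Lambda_0(0^+)=1/\rho$.

Take a mass $m_j$ of neurons with $\kappa=c_j/W(\theta)>0$, and divide it into $j$ equal groups that fire in turn. It releases $m_j\Lambda(jT)T$ at phase $\theta$ in every period. Hence **the field is unchanged by any change of the masses $m_j$ that preserves $\sum_j m_j\Lambda(jT)$**.

This already gives an ambiguity at the parameters of [1], namely $a=1.3$, $g=30$, $u=0.5$, $\tau_{\rm in}=0.2$ and $\tau_{\rm r}=26.6$. Take one synchronous volley every $0.16$ time units of [1], so that $Y$ oscillates by a factor $e^{0.8}$. Lemma 1 gives $k\approx0.89,\ 0.41,\ 0.05$ for $j=7,8,9$. The regular network with $k\approx0.41$ therefore has exactly the field of a network with about half its neurons at $0.89$ and the rest at $0.05$. We claim no stability for this pair.

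### One stable field for all in-degree distributions

For an integer $n\ge1$, let $K_n=\{n/j:\ j\ge n\}\cup\{0\}$.

**Theorem.** *Fix $u\in(0,1]$, $\rho>0$, $\epsilon>0$ and $n\ge1$. There are parameters $a>1$, $g$, $\tau_{\rm in}$, with $\tau_{\rm r}=\rho/a$, and a periodic field $Y$ with the following properties.*

1. *In each period, a fraction at least $1-\epsilon$ of the release occurs in one event, which lasts at most $\epsilon$ times the period.*
2. *For every probability distribution $P$ on $K_n$ there is a $C^\infty$ density $P'$ on $(0,1)$, with $d(P,P')\le\epsilon$, for which (1) has a stable solution with field exactly $Y$.*
3. *All neurons of this solution are locked. A fraction at least $P(\{1\})-\epsilon$ of them fire once every $n$ periods, during the event in part 1.*

The gaps of $K_n$ are shorter than $1/n$. Applying the theorem with $\epsilon/2$ and $n\ge2/\epsilon$ gives the following.

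**Corollary 1.** *For every $\epsilon>0$ there are parameters and one periodic field that is generated, exactly and stably, by an $\epsilon$-dense subset of all distributions on $[0,1]$.*

The case $n=1$ concerns ordinary one-to-one locking. For $P=\delta_1$, almost all neurons fire together once per period. Yet the same field is generated by networks in which almost all degrees are close to $1/2$, or to $1/3$, and so on.

**Corollary 2.** *Take the parameters of the theorem with $n=1$, and let $f\in[0,1]$. Every rule that assigns a distribution to a field errs by at least $(1-f)/2-\epsilon$ on some stable solution in which a fraction at least $f-\epsilon$ of the neurons fire once per period.*

Indeed, $\delta_1$ and $f\delta_1+(1-f)\delta_0$ are at distance $1-f$, and their approximations have the same field. For $f=0$ the bound is optimal up to $\epsilon$, because the constant guess $\delta_{1/2}$ is within $1/2$ of every distribution.

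The obstruction passes to finite random networks. Draw $N$ labels $\omega_i$ independently from $m$, start each neuron in the state of its label, and let each possible link into neuron $i$ be present independently with probability $k(\omega_i)$. In (1), replace $kY$ by $N^{-1}$ times the sum of $y$ over presynaptic neurons.

**Corollary 3.** *For each solution in the theorem, started between events, and each fixed $L$, the average field $Y_N$ converges to $Y$ in $L^2[0,L]$, in probability. If $Y_N$ is observed on $[0,L]$ in Gaussian white noise of fixed positive strength, the observation laws of any two of these network families have total variation distance tending to zero.*

### How the rhythm is stabilized

Each period contains one large and one small event. Almost all neurons are *followers*: they are pushed over threshold during an event, and can be exchanged using Lemma 1. With fast synapses their timing is dictated by the event.

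A small mass of weakly connected *leaders* opens the events. One family opens the large events and another opens the small ones. Each leader alternates between opening an event and being pushed over threshold by an event of the other kind. Opening an event multiplies voltage differences by at most $1/(1-\eta)$, while the leak over the two interspike intervals multiplies them by about $e^{-2\eta}$. The net effect is a contraction. The two families skip coprime numbers of cycles, which prevents resonances between them.

## Discussion

Periodicity, sharp quasi-synchronous events, locking and collective stability do not together make the in-degree distribution identifiable. The networks in the theorem produce identical data, so no algorithm can separate them. A general guarantee must restrict the parameters or the admissible states, or use further measurements. Single-neuron firing rates, for instance, distinguish our examples.

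The theorem allows any $u$ and $a\tau_{\rm r}$, including the values in [1], but it needs $a$ and $g$ large and $\tau_{\rm in}$ small. Stability is local, and we do not estimate the basins of attraction. The result therefore does not contradict the successful reconstructions in [1–5]. Whether two stable states can share an oscillating field at the numerical parameters of [1] remains open.

## Methods

We prove the theorem with $5\epsilon$ in place of $\epsilon$, assuming $\epsilon<1/4$. The constants are chosen in the order
$$\nu,\quad T,\quad \eta,\quad m_L,\quad \beta,\quad \tau,$$
each small given its predecessors. The first is an absolute constant.

### The periodic orbit for instantaneous synapses

Put $J=\lceil n/\epsilon\rceil$ and
$$b=(1-\epsilon)/\rho+\epsilon\Lambda_0(1/2).$$
For a large odd integer $q_1$, set
$$q_0=q_1+2,\qquad T=\frac{2}{q_1(1+\nu)},\qquad \nu_i=\frac2{q_iT}-1,\qquad j_*=\Big\lfloor\frac1{2T}\Big\rfloor .$$
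Then $q_0$ and $q_1$ are coprime, and $\nu_0<\nu_1=\nu$. Choose $q_1$ so large that $nT<\epsilon$, $j_*>J$ and $\nu_1<(1+4\epsilon)\nu_0$. Require also that, for every probability vector $(p_n,\dots,p_J)$, the equation
$$(1-\gamma)\sum_{j=n}^Jp_j\Lambda_0(jT)+\gamma\Lambda_0(j_*T)=b \tag{3}$$
has a solution $\gamma\in[\epsilon/2,3\epsilon/2]$. This is possible because $\gamma\to\epsilon$ as $T\to0$, uniformly in $p$.

We first study an auxiliary system, the *skeleton*. Between events,
$$\dot V=1-\eta V,\qquad \dot Z=-Z/\rho .$$
At an event a scheduled set $E$ fires. Each member releases $r=u(1-Z)$ and its $Z$ increases by $r$. Every neuron undergoes $V\to V+\kappa R-\mathbf 1_E$, where $R=\int_Er\,dm$. The event occurs when the mean of $V$ over a scheduled *leading group* reaches $1$. The total mass is left unnormalized until the end.

Number the events by $l\in\mathbb Z$. For each parity $i\in\{0,1\}$ the schedule is as follows.

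- **Followers.** For $j\in\{n,\dots,J,j_*\}$, the family $(i,j)$ has $j$ equal groups, which fire in turn at the events of parity $i$. Its mass is $b_i\pi_j/\Lambda_0(jT)$, where $b_0=(1-\epsilon)b$, $b_1=\epsilon b$, and $\pi$ is any probability vector.
- **Leaders.** Family $i$ has mass $m_L/2$ and consists of $q_i$ equal groups, which lead the events of parity $i$ in turn. The group that leads event $l$ also fires at event $l+q_i$, which has the other parity.

Each group is a copy of $[0,1]$ with uniform measure. Groups of zero mass are kept, but act on nobody.

Put $F_i=b_iT$ and prescribe the event times
$$t_{2h}=hT,\qquad t_{2h+1}=hT+T/2-\sigma,\qquad \sigma=\frac{(\nu_0+\nu_1)(F_0-F_1)}{4b}\le\frac{\nu T}2 .$$
These times determine the periodic releases. The followers release $F_i$ at each event of parity $i$, whatever $\pi$ is.

Choose the coupling $\kappa_i$ of leader family $i$ so that a voltage equal to $1$ just before a led event returns to $1$ just before the next event led by the same group. This is a linear equation for $\kappa_i$. At $\eta=m_L=0$ it reads $q_iT(1+\kappa_ib)=2$, so $\kappa_i=\nu_i/b$. Just before their intermediate spikes, the two families then have voltages
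$$1-\sigma+\tfrac12\kappa_0(F_0-F_1)\qquad\text{and}\qquad 1+\sigma-\tfrac12\kappa_1(F_0-F_1).$$
Both equal $1-(\kappa_1-\kappa_0)(F_0-F_1)/4$. The deficit below threshold is positive and smaller than $\kappa_0F_1\le\kappa_1F_0$. These strict inequalities persist for small $\eta$ and $m_L$.

In the skeleton, $W$ decays at rate $\eta$ and jumps by $R$ at each event. Give the followers $(i,j)$ the coupling $\kappa=c_j/w_i$, where $w_i$ is $W(t_i^-)$ plus half the release of the leading group. Their periodic voltage just before firing is
$$1+\kappa W(t_i^-)-c_j=1-\kappa\,(w_i-W(t_i^-)).$$

A voltage cannot cross $1$ downwards except at a reset. For small $\eta,m_L>0$ we have therefore obtained a periodic orbit, independent of $\pi$, with two properties.

**(A)** Just before an event, $V<1$ outside the leading group. Just after it, $V<1$ everywhere.

**(B)** The kick from the leading group exceeds the deficit of each scheduled follower. The kick from the followers exceeds the deficit of the other scheduled leader group.

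Finally, choose $g\tau_{\rm in}=1/(nTb)$. As $\eta,m_L\to0$ we have $\eta w_i\to b$ and $\eta c_j\to1/(jT)-1$. The degrees therefore tend to
$$k=n/j-nT\quad\text{(followers)},\qquad k=nT\nu_i\quad\text{(leaders)}, \tag{4}$$
all of which lie in $(0,1)$.

### Stability for instantaneous synapses

Read the state at time $T/4$ after each event. The return map advances by two events and relabels the groups cyclically within each family. Our orbit gives a fixed point $X_0$. Let $A$ be the derivative of the map at $X_0$, acting on bounded functions of $\omega$.

**Lemma 2.** *The spectral radius of $A$ is less than $1$, uniformly in $\pi$.*

*Proof.* Perturbations with zero mean on every group change neither event times nor total releases, so they decay. It remains to treat the finite-dimensional space of perturbations constant on groups. By continuity and compactness of the set of vectors $\pi$, we may take $m_L=0$.

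*The recurrence for event times.* The quantity $e^{\eta t}(1-\eta V)$ is constant between events. Follow the group that leads an event $l$ of parity $i$ through one cycle. With $q=q_i$,
$$(1-\eta)e^{\eta t_l}=e^{\eta t_{l-2q}}+\eta e^{\eta t_{l-q}}-\eta\kappa_i\sum_{h=1}^{2q}R_{l-h}e^{\eta t_{l-h}} . \tag{5}$$
Let $\delta_l$ be the perturbation of $t_l$. We use generating functions in which a delay of one period is multiplication by $x$.

For a follower, successive pre-spike values of $Z$ satisfy $Z'=e^{-s/\rho}(u+(1-u)Z)$, where $s$ is the interspike interval. Linearizing gives $\delta R=(1-x)H_i(x)\,\delta$ on events of parity $i$, with
$$H_i(x)=\sum_j\frac{b_i\pi_j}{\Lambda_0(jT)}\cdot\frac{Z_j}{\rho}\cdot\frac{1-x^j}{j(1-x)}\cdot\frac{u}{1-(1-u)e^{-jT/\rho}x^j}.$$
Here $Z_j$ is the periodic pre-spike value. It is the minimum of $Z$, and $\Lambda_0(jT)$ is the time average of $Z/\rho$. The last two factors have modulus at most $1$ for $|x|\le1$. Thus $H_i$ is analytic near the closed unit disc, and $|H_i|\le b_i$ on it.

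Put $\mu=xe^{-\eta T}$ and $\xi_i=e^{\eta t_i}\sum_{h\ge0}\delta_{2h+i}x^h$. The linearization of (5) is $D(x)\xi=f(x)$. The vector $f$ depends on the initial data and is analytic near the closed disc. The rows of the $2\times2$ matrix $D$ are
$$D_i=(1-\eta-\mu^{q_i})\mathbf e_i-\eta\,\mu^{(q_i+1)/2-i}\,\mathbf e_{1-i}+\frac{1-\mu^{q_i}}{1-\mu}\big(\eta M_i+(1-x)N_i\big),$$
where $\mathbf e_0,\mathbf e_1$ are the unit row vectors and
$$M_i=\kappa_i(\mu^{1-i}F_0,\ \mu F_1),\qquad N_i=\kappa_i(\mu^{1-i}H_0,\ \mu H_1).$$

*The zeros of $\det D$.* At $\eta=0$ and $|x|\le1$, we have $|N_i|_1\le\nu$, $q_i|M_i|_1\le2\nu$ and
$$D_i=(1-x^{q_i})(\mathbf e_i+N_i).$$
The zeros in the closed disc are therefore the $q_0$-th and $q_1$-th roots of unity. By coprimality they are simple, except for a double zero at $1$. To follow a zero $\zeta$, put $x=\zeta(1+\eta\lambda)$ and let $\eta\to0$. All constants in $O(\nu)$ below are absolute, and $q_iT=2+O(\nu)$.

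If $\zeta^{q_i}=1$ and $\zeta\ne1$, then
$$-D_i/\eta\ \to\ q_i(\lambda-T)(\mathbf e_i+N_i)+\mathbf e_i+\zeta^{(q_i+1)/2-i}\mathbf e_{1-i}.$$
The other row tends to a nonzero multiple of $\mathbf e_{1-i}+N_{1-i}$. The limiting determinant vanishes at
$$q_i\lambda=q_iT-1+O(\nu)=1+O(\nu).$$
This has positive real part, so the zero moves outside the closed disc.

If $\zeta=1$, then for both rows
$$-D_i/\eta\ \to\ q_i\lambda(\mathbf e_i+N_i)-(q_iT-1)\mathbf e_i+\mathbf e_{1-i}-q_iM_i .$$
The limiting determinant vanishes when $2\lambda/T$ is an eigenvalue of a matrix
$$\begin{pmatrix}1&-1\\-1&1\end{pmatrix}+O(\nu).$$
One eigenvalue is $2+O(\nu)$, and its zero moves outside. The other is $O(\nu)$. It must correspond to $x=1$, which is a zero for every $\eta$ by time-translation invariance.

By Hurwitz's theorem, for small $\eta$ the only zero in the closed disc is a simple one at $x=1$. This is uniform in $\pi$ by compactness. Hence $\xi$ has at most a simple pole there, with residue along the time shift, and $\delta_l$ converges exponentially to a constant. The perturbations of the intervals between events then decay exponentially. So do those of $Z$ and $V$ at the reading times, which obey contracting linear recursions driven by these intervals. ∎

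### Fast synapses

For $\tau>0$ put
$$V=v+\frac{\kappa Y}{1-\eta\tau},\qquad Z=z+\frac{\rho\,y}{\rho-\tau}.$$
Between spikes these variables obey the skeleton equations exactly. The release is $r=u(1-Z+\tau y/(\rho-\tau))$.

We use the state $X=(V,Z,y)$, with $y\ge0$ and the supremum norm. The skeleton has $y=0$, and we extend $A$ by zero in this coordinate. Define the return map $\Phi$ as before, reading the state at time $T/4$ after the mean spike time of the leading group.

Call a state *admissible* if the following hold.

- The state, the couplings and the follower masses are within $\beta$ of those of a skeleton.
- On each leader group, $V$ and $\kappa$ vary by at most $\beta\tau$.

For a difference $\Delta$ of two states, let $[\Delta]$ be a weighted maximum over leader groups of $\operatorname{osc}\Delta V=\sup\Delta V-\inf\Delta V$. The positive weights are fixed in the proof. Constants $c,C$ are independent of $\beta$, $\tau$ and $\pi$.

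**Lemma 3.** *There is $\vartheta<1$ such that, for small $\beta$ and $\tau\le\beta$, the map $\Phi$ is defined on admissible states and $\|\Phi(X)-X_0\|\le C\beta$. If two admissible states of the same population differ by $\Delta$, their images differ by $\Delta'$, where*
$$\|\Delta'-A\Delta\|\le C[\Delta]+C\beta\|\Delta\|,\qquad [\Delta']\le\vartheta[\Delta]+C\beta\|\Delta\| . \tag{6}$$
*Moreover, $\Phi$ is Lipschitz in the function $\kappa$.*

*Proof.* Consider one event, with time measured from the preceding reading. Let $t_*$ be its time in the skeleton and $E_0$ its leading group. Let $v^{\rm f}_\omega$ be the voltage that neuron $\omega$ would have without new spikes. The spike times solve
$$v^{\rm f}_\omega(t(\omega))+\kappa(\omega)\int_Er(\omega')\,G(t(\omega)-t(\omega'))\,dm(\omega')=1, \tag{7}$$
where $G(t)=(e^{-\eta t}-e^{-t/\tau})/(1-\eta\tau)$ for $t\ge0$, and $G(t)=0$ otherwise. In our coordinates, the initial $y$ enters the event only with a factor $e^{-c/\tau}$. The value of $y$ at the next reading is equally small. These terms and their derivatives are absorbed in $O(\beta)$.

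*Step 1: the order of firing.* By (A), the first spike belongs to $E_0$. It occurs at a time $t_{\min}=t_*+O(\beta)$. The free threshold times in $E_0$ differ by $O(\beta\tau)$, and input only advances a spike. Thus all of $E_0$ fires by $t_{\min}+C\beta\tau$.

Since $G(t)\le t/\tau$, property (A) prevents any other spike before $t_{\min}+c\tau$. Since $G(s\tau)\to1-e^{-s}$, property (B) forces the scheduled followers, and then the other scheduled leaders, to fire by $t_{\min}+C\tau$. By (A) and $v\le V$, no further spike occurs before the next reading.

Members of one leader group feel the same field and cross threshold with slope at least $1-\eta$, so their spike times differ by $O(\beta\tau)$. The state at the next reading thus satisfies the admissibility bounds with $C\beta$ in place of $\beta$.

*Step 2: a maximum principle.* Subtract (7) for two solutions, and let $\delta(\omega)$ be the difference of their spike times. We obtain
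$$\alpha(\omega)\delta(\omega)+\int_E\chi(\omega,\omega')\big(\delta(\omega)-\delta(\omega')\big)\,dm(\omega')=\psi(\omega). \tag{8}$$
Here $\alpha\in[c,C]$ is a mean slope of $v^{\rm f}_\omega$, and $\chi$ is $\kappa(\omega)r(\omega')$ times a divided difference of $G$. All arguments of $G$ are at most $C\tau$, where $G$ is nondecreasing, so $\chi\ge0$. The right side is
$$\psi=-e^{-\eta t_*}\Delta V-\kappa\int_E\Delta r\,G\,dm+O(\beta\|\Delta\|),\qquad \Delta r(\omega')=O(\|\Delta\|+|\delta(\omega')|).$$
For any equation of the form (8), evaluation along maximizing and minimizing sequences gives
$$\inf(\psi/\alpha)\le\delta\le\sup(\psi/\alpha). \tag{9}$$

For $\omega\in E_0$ only $E_0$ contributes to the integrals. There $G=O(\beta)$ and $\alpha=1-\eta+O(\beta)$. By (9), $\delta=O(\|\Delta\|)$ on $E_0$. More precisely,
$$\delta|_{E_0}\ \text{lies between the extremes of}\ -\frac{e^{-\eta t_*}}{1-\eta}\Delta V|_{E_0},\ \text{up to}\ O(\beta\|\Delta\|). \tag{10}$$

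Let $\bar\delta$ be the mean of $\delta$ on $E_0$, and put $\delta^\circ=\delta-\bar\delta$. For $\omega\in E\setminus E_0$, rewrite (8) as
$$\Big(\alpha+\int_{E_0}\chi\,dm\Big)\delta^\circ(\omega)+\int_{E\setminus E_0}\chi\,\big(\delta^\circ(\omega)-\delta^\circ(\omega')\big)\,dm=\psi-\alpha\bar\delta+\int_{E_0}\chi\,\delta^\circ\,dm .$$
For $\omega'\in E_0$ the arguments of $G$ lie in $[c\tau,C\tau]$, so $\chi\ge c/\tau$. They vary by $O(\beta\tau)$ with $\omega'$, while $G''=O(\tau^{-2})$ and $r$ varies by $O(\beta)$. Hence $\chi$ varies by $O(\beta/\tau)$ over $E_0$. Since $\delta^\circ$ has zero mean there, the last integral is $O(\beta\|\Delta\|/\tau)$. Now (9) gives
$$\sup_{E\setminus E_0}|\delta^\circ|\le C\tau\Big(\|\Delta\|+\sup_{E\setminus E_0}|\delta^\circ|\Big)+C\beta\|\Delta\|,$$
and therefore
$$\delta=\bar\delta+O(\beta\|\Delta\|)\quad\text{on }E\setminus E_0. \tag{11}$$

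A change of $\kappa$ adds $O(\|\Delta\kappa\|)$ to $\psi$, so spike times are Lipschitz in $(X,\kappa)$. They exist when $(X,\kappa)$ takes finitely many values, because the system is then a finite event-driven one. Uniform approximation gives existence in general, and the estimate gives uniqueness.

*Step 3: the next state.* At the next reading time $t'$,
$$1-\eta V'=(1-\eta V)e^{-\eta t'}+\eta\mathbf 1_Ee^{-\eta(t'-t(\omega))}-\frac{\eta\kappa}{1-\eta\tau}\int_Er\,e^{-\eta(t'-t(\omega'))}dm,$$
$$Z'=Ze^{-t'/\rho}+\mathbf 1_E\frac{\rho\,r}{\rho-\tau}e^{-(t'-t(\omega))/\rho}.$$
These expressions are smooth, and reduce to the skeleton map when $\tau=0$ and all spike times coincide. By (10) and (11), every $\delta(\omega)$ equals the linearized shift of the skeleton event, up to $C[\Delta]+C\beta\|\Delta\|$. This proves the first bound in (6) for one event.

On a leader group other than $E_0$, (11) shows that $\operatorname{osc}\Delta V$ is multiplied by at most $e^{-\eta t'}$, up to $O(\beta\|\Delta\|)$. On $E_0$, (10) gives the factor
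$$e^{-\eta t'}\Big(1+\frac{\eta}{1-\eta}\Big)=\frac{e^{-\eta t'}}{1-\eta}.$$
A group leads once in $q_i$ periods, so the product of the factors around its cycle is $e^{-\eta q_iT}/(1-\eta)$. This is less than $1$ for small $\eta$, since $q_iT>1$. Choose the weights in $[\cdot]$ to spread this product evenly over the cycle. Composing two events gives (6). ∎

Enlarge $\vartheta<1$ beyond the spectral radii in Lemma 2, and use the equivalent norm
$$\|\Delta\|_*=\sum_{h\ge0}\vartheta^{-h}\|A^h\Delta\|+K[\Delta].$$
Take $K$ large and then $\beta$ small. By (6), **$\Phi$ strictly contracts distances between admissible states**, uniformly in $\pi$ and $\tau\le\beta$.

### Proof of the theorem

*The field.* Take $\pi_n=1$, with the masses and couplings of the skeleton. States constant on groups form an invariant set. Lemma 3, applied with $\tau$ in place of $\beta$, shows that $\Phi$ moves $X_0$ by $O(\tau)$. For small $\tau$ the contraction principle gives a fixed point within $O(\tau)$ of $X_0$.

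Next multiply $\kappa$ on every group by $1+\epsilon'\phi$, where $\phi$ is a fixed function on $[0,1]$ whose law has a smooth, compactly supported density. The map still contracts on a ball of radius $c\beta\tau$ about the fixed point, and moves its centre by $O(\epsilon')$. For small $\epsilon'$ it has a fixed point in the interior of this ball.

Relabelling preserves masses and couplings, so this fixed point generates a periodic field $Y$, with period $T'=T+O(\tau)$. All neurons are locked, and each follower fires once every $nT'$. The total release rate of the followers is $b'=b+O(\tau)$. The even event lasts $O(\tau)$ and contains a fraction $1-\epsilon-O(m_L)$ of the release. This proves part 1.

*The networks.* Given $P$ on $K_n$, move all its mass below $n/J$ to $n/J$. This costs at most $\epsilon$ in distance. Call the resulting weights $p_j$, and put
$$m_j=(1-m_L)(1-\gamma)p_j\quad(n\le j\le J),\qquad m_{j_*}=(1-m_L)\gamma .$$
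By (3) and continuity, uniformly in $p$, there is $\gamma\in(0,2\epsilon)$ with
$$\sum_jm_j\Lambda(jT')=b'.$$

Keep the leaders unchanged. Replace the followers by one copy for each $j$, with total mass $m_j$ and the same distribution of firing phases. In copy $j$, multiply the couplings by $c_j/c_n$, evaluated at period $T'$, and let $j$ equal groups of each parity fire in turn.

By Lemma 1, the release at every phase is unchanged. We therefore have a solution of (1) with field exactly $Y$, and its total mass is now $1$. Its degree distribution $P'$ is a finite sum of smooth bumps. By (4), $d(P,P')\le5\epsilon$. All neurons are locked, and the mass firing once every $n$ periods in the large event is
$$(1-\epsilon)m_n\ge P(\{1\})-5\epsilon .$$

*Stability.* Compare this solution with the skeleton having $\pi_j=m_j\Lambda(jT')/b'$. Their masses, couplings and spike phases differ by $o(1)$ as $\tau\to0$, uniformly in $P$. The same holds for their states at the reading time, which depend continuously on these data. The leaders are unchanged.

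The solution is therefore a fixed point of $\Phi$ with a neighbourhood of admissible states, on which $\Phi$ contracts. Perturbed states and return times converge exponentially, and the sum of the errors in the return times gives the limiting time shift. This proves parts 2 and 3. ∎

### Finite networks

We prove Corollary 3. All parameters are now fixed, and $o(1)$ refers to $N\to\infty$.

Insert the mean-field trajectories of the sampled labels into the input of neuron $i$. Given $\omega_i$, the resulting contribution to $v_i(t)$ is an average of independent bounded terms, uniformly Lipschitz in $t$. Apply Hoeffding's inequality and a union bound over neurons and a time grid. With probability tending to one, this contribution equals its mean-field value up to $o(1)$, uniformly in $i$ and on bounded time intervals. The same holds for the normalized number of links that each neuron receives from each group.

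Suppose that spike times and releases in all earlier events are correct up to $o(1)$. Step 1 of Lemma 3 applies to the next event, because it uses only the free voltages and the kicks received from each group. Subtracting the threshold equations gives (8), with $\kappa\,dm$ replaced by the weighted links into the neuron. The right side is $o(1)$, apart from the term $\Delta r=O(\delta)$, which is absorbed as in Step 2. Applying (9) to the leading group and then to the other neurons gives $\sup|\delta|=o(1)$.

Induction over the finitely many events in $[0,L]$, together with the law of large numbers, gives $Y_N\to Y$ in $L^2[0,L]$ in probability. The total variation distance between white-noise observations of two signals is at most a constant times their $L^2$ distance. Both observation laws therefore converge to that of $Y$ in white noise. ∎
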